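\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hX}{\hat{\mathcal{X}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DP}{\mathcal{D}_\text{P}}
\newcommand{\tP}{\theta_\text{P}}
\newcommand{\tO}{\theta_\text{O}}
\newcommand{\APU}{\text{AUL}_\text{PU}}
\newcommand{\APN}{\text{AUL}_\text{PN}}

\newtheorem{theorem}{Theorem}[section]

\title{Simplifying Positive Unlabeled Evaluation:\\ An Elementary Proof for AUL Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In positive unlabeled (PU) learning, a classifier has to be evaluated although only some of the positive samples carry a label. Jiang et al.\ (2020) bound the resulting error in sensitivity, and conclude that the AUL (area under the lift) can be estimated from PU data alone. We revisit both parts of their theorem. Firstly, we prove a stronger error bound in a few lines, using only Markov's inequality, the AM--GM inequality and $e^u\le 1+u+u^2$ for $\abs{u}\le 1$. The proof quotes no concentration theorem, assumes nothing about the score distribution, and covers the sensitivity and the AUL at once.

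Secondly, we prove that the error of the AUL estimate tends to zero with probability one. The original theorem prints this conclusion as exact equality with probability tending to one, which we show to be false unless every positive sample is labeled.
\end{abstract}

\section{Introduction}
Positive unlabeled (PU) data arise when some positive cases are reported and nothing is known about the other cases. Evaluating a model on such data is hard, because the usual metrics are defined for fully labeled positive negative (PN) data. Jiang, Li, Wang, Wang and Wang \cite{jiang} propose to use the AUL, which can be computed from the labeled positives without the class prior. Their main theorem (Theorem 3.1 of \cite{jiang}) justifies this choice with an exponential error bound for each point of the lift curve and a limit statement for the area.

Their proof compares the PU and PN sensitivities with a common population value. The decision threshold is a sample quantile, so it must also be compared with its population value. This leads to four error terms, two trade-off parameters, a concentration theorem for quantiles, four uses of Hoeffding's inequality, and regularity assumptions on the scores.

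We avoid the population values altogether. Once the PN data set is fixed, so are the threshold and the PN sensitivity. Only the independent coins that decide which positives get a label remain random. After the denominator is cleared, a large error becomes a linear inequality in these coins, and one product bounds its probability. The same computation handles the area.

The limit statement needs a correction. As printed it is false, so it cannot be proved in that form. We prove what the text of \cite{jiang} describes, namely that the gap between the two areas vanishes and the estimate is asymptotically unbiased. We also refute the printed formula.

Section \ref{background} fixes the notation and credits earlier work. Section \ref{aul} contains the theorem and its complete proof. Section \ref{discussion} treats the printed limit statement, and Section \ref{conclusion} sums up.

\section{Background and Related Work}\label{background}
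We use the model of \cite{jiang} and most of its notation.

\subsection{Problem Settings}
The data set $\X=\{(\vec x_i,y_i)\}_{i=1}^n$ consists of the first $n$ terms of an i.i.d.\ sequence with law $\D$ on $\mathbb{R}^d\times\{+1,-1\}$. Write $\tP=\Pr[y=+1]$, and let $\DP$ be the law of $\vec x$ given $y=+1$. Fix a measurable decision function $g:\mathbb{R}^d\to\mathbb{R}$. The distribution functions of the score $g(\vec x)$ under $\D$ and $\DP$ are $F(\cdot|g,\D)$ and $F(\cdot|g,\DP)$. The empirical distribution function and the threshold at level $0<p<1$ are
\[
F(\xi|g,\X)=\frac1n\sum_{i=1}^n\mathbb{I}(g(\vec x_i)\le\xi),
\qquad
s_p=\inf\{\xi: F(\xi|g,\X)\ge 1-p\}.
\]

\subsection{PN Learning}
With full labels, the index set $P=\{i\le n:y_i=+1\}$ is known, and the sensitivity at a threshold $s$ is
\[
\alpha(s|g,\X)=\frac1{\abs{P}}\sum_{i\in P}\mathbb{I}(g(\vec x_i)\ge s).
\]

\subsection{PU Learning}
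Here one sees only $\hX=\{(\vec x_i,\hat y_i)\}_{i=1}^n$, with tags $\hat y_i\in\{0,1\}$. Given $\X$, the tags with $i\in P$ are independent and each equals $1$ with probability $\tO$. All other tags are $0$. With $\hat P=\{i\le n:\hat y_i=1\}$, the observed sensitivity is
\[
\alpha(s|g,\hX)=\frac1{|\hat P|}\sum_{i\in\hat P}\mathbb{I}(g(\vec x_i)\ge s).
\]
We assume $\tP\tO>0$, since otherwise no label is ever seen. An average over the empty set is taken to be $0$; any other value in $[0,1]$ would do.

This labeling model is the ``selected completely at random'' assumption of Elkan and Noto \cite{elkan}. Claesen et al.\ \cite{claesen} use it to infer the rank distribution of the hidden positives from that of the labeled ones. Bekker et al.\ \cite[Proposition 1]{bekker} apply Hoeffding's inequality to the tags alone, for an estimator that uses known labeling probabilities and has no random denominator.

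The closest work after \cite{jiang} is by Huang et al.\ \cite{huang}, who show that the AUL estimate is unbiased. As we recall their argument, it writes the AUL as an average of rank weights over the positives, views the labeled positives as a sample without replacement, and applies Chebyshev's inequality. We owe the view of the AUL as an average to them. A variance bound, however, does not give the exponential estimate of \cite{jiang}. One could get that estimate by conditioning on $|\hat P|$ as well as $\X$ and quoting an inequality for sampling without replacement \cite{hoeffding,serfling}. This leaves the work to the quoted result, whose proof adds a convex comparison or a martingale argument to an exponential moment bound. We keep the tags independent and need neither.

The devices we use are classical. Clearing the denominator is standard for ratio estimators, the exponential Markov inequality goes back to Bernstein and Chernoff \cite{chernoff}, and Hoeffding combines it with AM--GM in the proof of \cite[Theorem 1]{hoeffding}. Our contribution is the direct derivation below and the correction of the limit statement.

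\section{AUL Estimation without Regularity Assumptions}\label{aul}
The lift curve plots the sensitivity at $s_p$ against $p$. Its areas on the two data sets are
\[
\APN=\int_0^1\alpha(s_p|g,\X)\,\mathrm{d}p,
\qquad
\APU=\int_0^1\alpha(s_p|g,\hX)\,\mathrm{d}p.
\]

We first recall the two claims of \cite[Theorem 3.1]{jiang}. The first assumes that $F(\xi-|g,\D)\le 1-p\le F(\xi|g,\D)$ has a single solution $\xi_p$, at which $F(\cdot|g,\DP)$ is continuous. Given $\epsilon>0$, choose $\delta>0$ so that $\Pr_{\DP}[\,\abs{g(\vec x)-\xi_p}\le\delta\,]\le\epsilon/6$, and put $\gamma=\min_{\pm}\abs{F(\xi_p\pm\delta|g,\D)-(1-p)}$. (Such a $\delta$ exists by continuity, and $\gamma>0$ because neither of $\xi_p\pm\delta$ is a solution.) The claim is
\begin{equation}\label{old1}
\begin{aligned}
&\Pr\left[\,|\alpha(s_p|g,\X)-\alpha(s_p|g,\hX)|>\epsilon\,\right]\\
&\qquad\le 4e^{-2n\gamma^2}+4\left[1-\tP\tO\left(1-e^{-\epsilon^2/18}\right)\right]^n.
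\end{aligned}
\end{equation}
The second assumes that $F(\cdot|g,\D)$ and $F(\cdot|g,\DP)$ are strictly increasing, and is printed as
\begin{equation}\label{old2}
\lim_{n\to\infty}\Pr[\APU=\APN]=1.
\end{equation}
The following theorem strengthens Eq (\ref{old1}) and gives the correct form of Eq (\ref{old2}).

\begin{theorem}\label{thm:main}
Let $\D$ and $g$ be arbitrary and let $0<p<1$. Let $\Delta$ denote either $\alpha(s_p|g,\hX)-\alpha(s_p|g,\X)$ or $\APU-\APN$. Then for all $n\ge1$ and $0<\epsilon\le1$,
\begin{equation}\label{new1}
\Pr[\,\abs{\Delta}>\epsilon\,]\le 2\left(1-\tP\tO\,\epsilon^2/16\right)^n.
\end{equation}
Consequently, Eq (\ref{old1}) holds for every $\epsilon>0$, even without its first term, and
\begin{equation}\label{new2}
\Pr\left[\lim_{n\to\infty}(\APU-\APN)=0\right]=1.
\end{equation}
\end{theorem}

\begin{proof}
In both cases $\Delta=\hat\mu-\mu$, where $\mu$ and $\hat\mu$ are the averages over $P$ and $\hat P$ of weights $w_i\in[0,1]$ that depend only on $\X$:
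\[
w_i=\mathbb{I}(g(\vec x_i)\ge s_p)
\qquad\text{or}\qquad
w_i=\int_0^1\mathbb{I}(g(\vec x_i)\ge s_p)\,\mathrm{d}p.
\]
Let $A$ be the event that $\hat P=\emptyset$ or $\hat\mu>\mu+\epsilon$.

Condition on $\X$ and suppose $P\ne\emptyset$. The numbers $u_i=\epsilon(w_i-\mu-\epsilon)/8$, $i\in P$, are now constants. Their average is $-\epsilon^2/8$, and $\abs{u_i}\le\epsilon/4$. The power series gives $e^u\le1+u+u^2$ for $\abs{u}\le1$, so $e^{u_i}-1\le u_i+\epsilon^2/16$. On $A$ we have $\sum_{i\in P}\hat y_iu_i\ge0$. By Markov's inequality and the independence of the tags,
\begin{align*}
\Pr[A\mid\X]
&\le\mathbb{E}\left[e^{\sum_{i\in P}\hat y_iu_i}\;\middle|\;\X\right]
=\prod_{i\in P}\bigl(1+\tO(e^{u_i}-1)\bigr)\\
&\le\prod_{i\in P}\bigl(1+\tO(u_i+\epsilon^2/16)\bigr)
\le\left(1-\tO\,\epsilon^2/16\right)^{\abs{P}}.
\end{align*}
The last step is AM--GM, as the factors are positive with average $1-\tO\epsilon^2/16$. The final bound also holds when $P=\emptyset$, where it equals $1$.

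Each index lies in $P$ independently with probability $\tP$, so taking expectations gives
\[
\Pr[A]\le\bigl(1-\tP+\tP(1-\tO\,\epsilon^2/16)\bigr)^n=\left(1-\tP\tO\,\epsilon^2/16\right)^n.
\]
Replacing $w_i$ by $1-w_i$ gives the same bound for the event that $\hat P=\emptyset$ or $\hat\mu<\mu-\epsilon$. Adding the two bounds proves Eq (\ref{new1}).

For $\epsilon\le1$, Eq (\ref{old1}) follows because $1-e^{-\epsilon^2/18}\le\epsilon^2/18\le\epsilon^2/16$. For $\epsilon>1$ its left side is $0$. Finally, the bound in Eq (\ref{new1}) is summable over $n$, so the Borel--Cantelli lemma with $\epsilon=1,\frac12,\frac13,\dots$ gives Eq (\ref{new2}).
\end{proof}

Since $\abs{\Delta}\le1$, we have $\mathbb{E}\abs{\Delta}\le\epsilon+\Pr[\,\abs{\Delta}>\epsilon\,]$ for every $\epsilon>0$, and hence $\mathbb{E}\abs{\Delta}\to0$. Thus the observed sensitivity and $\APU$ are asymptotically unbiased, which is the conclusion drawn in \cite{jiang}. Ties and atoms in the scores need no special treatment, because the proof uses nothing about the threshold except that $\X$ determines it.

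\section{Discussions}\label{discussion}
It remains to explain why Eq (\ref{new2}) must replace Eq (\ref{old2}). The proof above does not depend on this section. If $\tO=1$, then $\hat P=P$ and Eq (\ref{old2}) is trivial. In every other case covered by its hypotheses it fails, because changing a single tag destroys exact equality.

\begin{theorem}\label{thm:false}
If $0<\tO<1$ and $F(\cdot|g,\DP)$ is strictly increasing, then
\[
\limsup_{n\to\infty}\Pr[\APU=\APN]\le\max\{\tO,1-\tO\}<1.
\]
\end{theorem}

\begin{proof}
Take the AUL weights $w_i$ and their average $\mu$ over $P$ from the previous proof. Since $\xi\ge s_p$ exactly when $F(\xi|g,\X)\ge1-p$, we have $w_i=F(g(\vec x_i)|g,\X)$. So samples with different scores have different weights.

Choose $c$ with $0<F(c|g,\DP)<1$. With probability tending to $1$, the set $\X$ contains a positive sample with score at most $c$ and another with score above $c$. Condition on such an $\X$, and pick $j\in P$ with $w_j\ne\mu$. Whether or not $\hat P$ is empty, $\APU=\APN$ implies
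\[
\sum_{i\in P}\hat y_i(w_i-\mu)=0.
\]
Given all the other tags, at most one of the two values of $\hat y_j$ satisfies this equation. Its conditional probability is therefore at most $\max\{\tO,1-\tO\}$.
\end{proof}

For a concrete counterexample, take $d=1$, $g(x)=x$ and $\tP=\tO=1/2$, with positives drawn from $N(1,1)$ and negatives from $N(0,1)$. All hypotheses of \cite{jiang} hold, and the upper limit is at most $1/2$.

\section{Conclusion}\label{conclusion}
The guarantee for AUL estimation depends only on how the labels are revealed. Fixing the PN data set reduces it to one product over independent tags. This gives the error bound of \cite{jiang} with better constants, with no quantile term and with no regularity assumptions. It gives the same bound for the AUL itself, so the gap between the PU and PN areas vanishes almost surely, even though exact equality cannot be guaranteed.

\begin{thebibliography}{9}

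\bibitem{bekker}
J.~Bekker, P.~Robberechts and J.~Davis.
Beyond the selected completely at random assumption for learning from positive and unlabeled data.
In \emph{ECML PKDD}, 2019. arXiv:1809.03207.

\bibitem{chernoff}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem{claesen}
M.~Claesen, J.~Davis, F.~De~Smet and B.~De~Moor.
Assessing binary classifiers using only positive and unlabeled data.
arXiv:1504.06837, 2015.

\bibitem{elkan}
C.~Elkan and K.~Noto.
Learning classifiers from only positive and unlabeled data.
In \emph{KDD}, 2008.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{huang}
S.~Huang, S.~Wang, D.~Li and L.~Jiang.
AUL is a better optimization metric in PU learning.
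Manuscript on OpenReview, submitted to ICLR 2021.

\bibitem{jiang}
L.~Jiang, D.~Li, Q.~Wang, S.~Wang and S.~Wang.
Improving positive unlabeled learning: Practical AUL estimation and new training method for extremely imbalanced data sets.
arXiv:2004.09820, 2020.

\bibitem{serfling}
R.~J. Serfling.
Probability inequalities for the sum in sampling without replacement.
\emph{Annals of Statistics}, 2:39--48, 1974.

\end{thebibliography}

\end{document}
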